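\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\calP}{\mathcal P}
\newcommand{\Mplus}{\mathcal M^+}
\newcommand{\FR}{\mathrm{FR}}
\newcommand{\DKL}{\mathrm D_{\mathrm{KL}}}
\newcommand{\mmd}{\mathrm{MMD}}
\newcommand{\dd}{\mathrm d}
\DeclareMathOperator{\DIV}{div}

\title{Inclusive KL in the Fisher--Rao Space:\\ Geodesic Convexity from the AM--GM Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhu's convergence theory for inclusive Kullback--Leibler (KL) gradient flows rests on the theorem that $\DKL(\pi|\cdot)$ is strongly geodesically convex and gradient dominated in the Fisher--Rao space. The existing proof of convexity passes through the geodesic equations and a formal Hessian. We derive it instead from $uv\le((u+v)/2)^2$, applied to square roots of densities. The argument covers arbitrary probability measures and gives the optimal modulus $\lambda=1/2$. We also prove Zhu's other three main-text theorems, on force-kernelization, exponential decay, and the maximum mean discrepancy as a Lyapunov functional. The force-kernelization theorem is already a one-line identity, and we claim no simplification of it.
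\end{abstract}

\section{Introduction}

Inclusive KL inference approximates a target probability measure $\pi$ by solving
\begin{equation}\label{eq:problem}
 \min_{\mu\in A\subset\calP}F(\mu),\qquad F(\mu):=\DKL(\pi|\mu).
\end{equation}
Zhu~\cite{Zhu} studies \eqref{eq:problem} through gradient flows. In the Fisher--Rao geometry these converge for every target, with no log-concavity assumption. The structural result behind this is \cite[Theorem~4.1]{Zhu}: on the space of general probability measures, $F$ is geodesically $\lambda$-convex for some $\lambda>0$ and satisfies a global Polyak--\L ojasiewicz (PL) inequality.

That theorem is deduced from the general theories of Carrillo, Chen, Huang, Huang and Wei~\cite{CCHHW} and of Mielke and Zhu~\cite{MZ}. The convexity argument in \cite{CCHHW} derives a coupled system for the geodesics, differentiates the energy twice along it, and bounds the resulting Hessian. It is set among smooth positive densities, and its geometric calculations are formal. Is any of this calculus needed for the inclusive KL? We show that none of it is.

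\paragraph*{Overview of main results}
The square root of a Fisher--Rao midpoint is the arithmetic mean of the square roots of the endpoints, scaled \emph{up} to have norm one. The AM--GM inequality then gives convexity, and the scaling factor gives the modulus:
\[
 F(\mu_{1/2})\le\tfrac12F(\mu_0)+\tfrac12F(\mu_1)+2\log\cos\frac{\FR(\mu_0,\mu_1)}4 .
\]
Bisection turns this into geodesic $\frac12$-convexity (Theorem~\ref{thm:main}), and the constant is optimal for every target (Proposition~\ref{prop:sharp}).

The main text of \cite{Zhu} has four theorems and does not designate one as the main theorem. We treat the convexity theorem as such, because the convergence results there are derived from it and its proof is the one that needs substantial outside work. We prove all four, using no result of \cite{Zhu} and no convexity or PL result of \cite{CCHHW,MZ}. The table states what is claimed in each case.

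\begin{center}\small
\begin{tabular}{lll}
\hline
In \cite{Zhu} & Here & Proof given here\\
\hline
Theorem 3.2 (force-kernelization) & Theorem~\ref{thm:kernel} & Zhu's; hypothesis clarified\\
Theorem 4.1 (convexity, PL) & Theorem~\ref{thm:main} & simpler for convexity; classical for PL\\
Theorem 4.3 (PL on $\Mplus$, decay) & Theorems~\ref{thm:main}, \ref{thm:decay} & classical pointwise inequalities\\
Theorem 4.5 (Lyapunov functional) & Theorem~\ref{thm:lyap} & full details, explicit constant\\
\hline
\end{tabular}
\end{center}

\section{Preliminaries}

\paragraph*{Notation}
Let $\calP$ and $\Mplus$ be the Borel probability measures and the finite nonnegative Borel measures on $\R^d$. Fix $\pi\in\calP$. No Lebesgue densities are assumed. Densities are taken with respect to a finite measure $\gamma$ dominating the at most countably many measures under discussion, and the quantities below do not depend on its choice. The density of $\pi$ is always $p$. Inner products and norms are those of $L^2(\gamma)$.

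\paragraph*{Inclusive KL divergence}
For $\mu\in\Mplus$ with density $m$,
\begin{equation}\label{eq:F}
 F(\mu)=\int h(p,m)\,\dd\gamma,\qquad h(p,m):=p\log\frac pm-p+m,
\end{equation}
where $h(0,m)=m$, and $h(p,0)=\infty$ for $p>0$. The function $h(p,\cdot):[0,\infty)\to[0,\infty]$ is convex and continuous, and it vanishes at $p$. If $\mu\in\calP$ and $F(\mu)<\infty$, then $m>0$ holds $\pi$-a.e.\ and $F(\mu)=\int\log(p/m)\,\dd\pi$, the integral converging absolutely.

When $\pi\ll\mu$, write $r=\dd\pi/\dd\mu$. The first variation of $F$, also called the force, is $1-r$. We set
\[
 I(\mu):=\int(1-r)^2\,\dd\mu .
\]
When $\pi\not\ll\mu$ we have $F(\mu)=\infty$, and we set $I(\mu)=\infty$.

\paragraph*{Fisher--Rao geometry}
The Onsager operator $\mathbb K_{\FR}(\mu)\xi=(\xi-\int\xi\,\dd\mu)\mu$ corresponds to the metric $\int\dot m^2/m\,\dd\gamma=4\|\partial_s\sqrt m\|^2$. Its distance is twice the angle between the unit vectors $\sqrt{m_0}$ and $\sqrt{m_1}$:
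\begin{equation}\label{eq:FR}
 \FR(\mu_0,\mu_1)=2\arccos\langle\sqrt{m_0},\sqrt{m_1}\rangle .
\end{equation}
This classical formula of Bhattacharyya and Rao (see \cite{Mielke}) is our definition of $\FR$ on $\calP$. A geodesic is a curve $(\mu_s)_{s\in[0,1]}$ with $\FR(\mu_s,\mu_{s'})=|s-s'|\,\FR(\mu_0,\mu_1)$. Any two measures are joined by one, since the short great-circle arc between nonnegative functions consists of nonnegative functions. We call $F$ \emph{geodesically $\lambda$-convex} if every geodesic satisfies
\[
 F(\mu_s)\le(1-s)F(\mu_0)+sF(\mu_1)-\frac\lambda2s(1-s)\,\FR^2(\mu_0,\mu_1),\qquad 0<s<1 .
\]
For $\mu\in\calP$ the force $1-r$ has $\mu$-mean zero. Hence $I(\mu)$ is the squared norm of the Fisher--Rao gradient, and the PL inequality reads $I\ge cF$.

\paragraph*{Integral operator and MMD}
Let $K$ be a bounded, measurable, symmetric, positive-definite kernel. The integral operator and the maximum mean discrepancy (MMD) are
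\[
 \mathcal T_{K,\mu}g(x)=\int K(x,y)g(y)\,\dd\mu(y),\qquad
 \mmd^2(\mu,\pi)=\iint K\,\dd(\mu-\pi)\,\dd(\mu-\pi).
\]
The kernel is integrally strictly positive definite (ISPD) if $\iint K\,\dd\sigma\,\dd\sigma>0$ for every nonzero finite signed measure $\sigma$.

\section{Force-kernelization: the Wasserstein flow of the MMD}

Smoothing the force by $\mathcal T_{K,\mu}$ in the Wasserstein gradient flow of $F$ gives
\begin{equation}\label{eq:kernelized}
 \dot\mu=\DIV\bigl(\mu\,\nabla\mathcal T_{K,\mu}(1-r)\bigr).
\end{equation}
The Wasserstein gradient flow of $\frac12\mmd^2(\cdot,\pi)$, studied by Arbel et al.~\cite{AKSG}, is
\begin{equation}\label{eq:mmdflow}
 \dot\mu=\DIV\Bigl(\mu\int\nabla_2K(y,\cdot)\,\dd(\mu-\pi)(y)\Bigr).
\end{equation}
As in \cite{Zhu}, writing \eqref{eq:mmdflow} presupposes that the gradient commutes with the integral. It is enough that $K$ be $C^1$ with bounded gradient.

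\begin{theorem}[Force-kernelization \cite{Zhu}]\label{thm:kernel}
The right-hand sides of \eqref{eq:kernelized} and \eqref{eq:mmdflow} agree at every $\mu$ with $\pi\ll\mu$.
\end{theorem}

The proof, recalled in Appendix~\ref{app}, is the definition of the Radon--Nikodym derivative.

\begin{remark}[Absolute continuity along the flow]\label{rem:ac}
In \cite{Zhu} the hypothesis $\pi\ll\mu$ is placed on the initial condition, while the proof uses it at the current state. It need not persist along \eqref{eq:mmdflow}, even for a Gaussian kernel and measures with Lebesgue densities; see Appendix~\ref{app}. Once it fails, \eqref{eq:kernelized} is undefined. The theorem therefore says that the two equations coincide wherever both are defined.
\end{remark}

\section{Fisher--Rao geometry of the inclusive KL functional}

We now consider the gradient structure
\begin{equation}\label{eq:structure}
 \begin{cases}
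 \text{Space:}&\calP,\\
 \text{Energy functional:}&F=\DKL(\pi|\cdot),\\
 \text{Dissipation geometry:}&\text{Fisher--Rao}.
 \end{cases}
\end{equation}
The main theorem is proved here in full. The remaining proofs are in Appendix~\ref{app}.

\begin{theorem}[Geodesic convexity and gradient dominance]\label{thm:main}
For every $\pi\in\calP$, the functional $F$ is geodesically $\frac12$-convex on $(\calP,\FR)$. Moreover, $I(\mu)\ge F(\mu)$ for all $\mu\in\Mplus$.
\end{theorem}

\begin{proof}
\emph{Midpoints.} Let $\nu_0,\nu_1\in\calP$ have finite energy and distance $4\alpha$, and let $\nu\in\calP$ be at distance $2\alpha$ from each. Let $u,v,w$ be the square roots of the densities of $\nu_0,\nu_1,\nu$. By \eqref{eq:FR}, $\langle u,v\rangle=\cos2\alpha$ and $\langle u,w\rangle=\langle v,w\rangle=\cos\alpha>0$, so
\[
 \|u+v-2w\cos\alpha\|^2=2+2\cos2\alpha-8\cos^2\alpha+4\cos^2\alpha=0 .
\]
By AM--GM, $uv\le\bigl(\frac{u+v}2\bigr)^2=w^2\cos^2\alpha$. Divide by $p$, take logarithms and integrate against $\pi$:
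\begin{equation}\label{eq:mid}
 F(\nu)-\tfrac12F(\nu_0)-\tfrac12F(\nu_1)\ \le\ 2\log\cos\alpha\ \le\ -\alpha^2 .
\end{equation}
The last inequality is $\tan x\ge x$, integrated over $[0,\alpha]$.

\emph{Bisection.} Let $(\mu_s)$ be a geodesic of length $D$. We may assume that its endpoints have finite energy. We must show that
\[
 g(s):=F(\mu_s)-(1-s)F(\mu_0)-sF(\mu_1)+\tfrac14s(1-s)D^2\le0 .
\]
With $\alpha=|s-s'|D/4$, inequality \eqref{eq:mid} says that $g(\frac{s+s'}2)\le\frac12g(s)+\frac12g(s')$. Since $g(0)=g(1)=0$, induction gives $g\le0$ at all dyadic points. For general $s$, take dyadic $s_n\to s$. By \eqref{eq:FR}, the square roots of the densities of $\mu_{s_n}$ converge to that of $\mu_s$ in $L^2(\gamma)$, hence a.e.\ along a subsequence. Fatou's lemma in \eqref{eq:F} gives $g(s)\le0$.

\emph{Gradient dominance.} We may assume $\pi\ll\mu$. Since $r\log r\le r(r-1)$,
\[
 F(\mu)=\int(r\log r-r+1)\,\dd\mu\le\int(r-1)^2\,\dd\mu=I(\mu).\qedhere
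\]
\end{proof}

Because the force has mean zero, \eqref{eq:structure} generates the equation $\dot\mu=-(1-r)\mu=\pi-\mu$. The Hellinger operator $\xi\mapsto\xi\mu$ generates the same equation on $\Mplus$. Its solution is
\begin{equation}\label{eq:flow}
 \mu_t=e^{-t}\mu_0+(1-e^{-t})\pi .
\end{equation}
From this formula, decay follows without the PL inequality or Gr\"onwall's lemma.

\begin{theorem}[Exponential decay]\label{thm:decay}
For every $\mu_0\in\Mplus$ and $t\ge0$, the flow \eqref{eq:flow} satisfies $F(\mu_t)\le e^{-t}F(\mu_0)$.
\end{theorem}

The elementary arguments lose nothing in the constants.

\begin{proposition}[Optimality]\label{prop:sharp}
For every $\pi\in\calP$, the convexity modulus $\frac12$, the PL constant $1$ and the decay rate $1$ are the largest possible on $\calP$.
\end{proposition}

\paragraph*{Connection with the MMD}
The dissipation of $F$ along \eqref{eq:flow} controls that of the squared MMD. The proof in \cite{Zhu} is a one-sentence appeal to the energy dissipation equality. We justify that equality and supply the comparison between the two dissipations.

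\begin{theorem}[MMD as a Lyapunov functional]\label{thm:lyap}
Let $K$ be bounded and ISPD. Then $\omega:=\sup K-\inf K$ is positive, and for every $\mu_0\in\calP$ and $t>0$ the flow \eqref{eq:flow} satisfies
\[
 \frac{\dd}{\dd t}F(\mu_t)\le\frac1\omega\,\frac{\dd}{\dd t}\mmd^2(\mu_t,\pi).
\]
Each of the two derivatives vanishes if and only if $\mu_t=\pi$. If $F(\mu_0)<\infty$, the same holds for the right derivatives at $t=0$, where the left-hand side may be $-\infty$.
\end{theorem}

\section{Further related works and discussion}

The closest work is \cite{CCHHW}, which obtains strong convexity for all $f$-divergences with $xf'(x)$ concave and $f''(1)>0$. That class is much wider than the one functional treated here. For the inclusive KL, the Hessian formula \cite[(3.14b)]{CCHHW} in a direction $\psi\mu$ with $\int\psi\,\dd\mu=0$ reduces to $\frac12\int\psi^2\,\dd(\mu+\pi)$, so the value $\lambda=\frac12$ can already be read off formally. This is the shortest earlier route we know. To reach the theorem on all of $\calP$ along it, one must derive the geodesic equations, justify two differentiations under the integral, and handle densities that vanish or are not smooth. The midpoint proof replaces these steps by the expansion of one square, AM--GM, and bisection. It never differentiates a density or the energy, and it applies unchanged on any measurable space.

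The ingredients are classical. The history of the square-root embedding is described by Mielke~\cite{Mielke}, and \cite[Remark~3.1]{CCHHW} notes that the calculations there could be done in these coordinates. The bisection argument is Jensen's~\cite{Jensen}. Laschos and Mielke~\cite{LM} use the related idea of transferring convexity from the Hellinger--Kantorovich cone to its sphere. In finite dimensions, convexity of the logarithmic barrier on the positive part of a sphere is known in Riemannian optimization; we recall it as an example in \cite{JMJ}, treated by differentiation. Our contribution is the use of \eqref{eq:mid} in place of the Hessian, which we have not seen elsewhere.

The bound $F\le I$ is the standard comparison of the KL and $\chi^2$ divergences (see \cite{GS}), and the PL constant $1$ appears in \cite{MZ}. The proof of Theorem~\ref{thm:lyap} combines the standard bounds of the MMD by total variation \cite{SGFSL} and of total variation by $\chi^2$ \cite{GS}. The linear flow \eqref{eq:flow} is well known in information geometry. Besides \cite{Zhu}, see Datar and Ay~\cite{DA} for finite state spaces and Gess and M\"uller~\cite[Appendix~B]{GM} for Polish spaces.

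\appendix
\section{Additional derivations and proofs}\label{app}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
Since $(1-r)\mu=\mu-\pi$ and $K$ is symmetric,
$\mathcal T_{K,\mu}(1-r)=\int K(y,\cdot)\,\dd(\mu-\pi)(y)$.
Apply $\DIV(\mu\nabla\,\cdot\,)$ to both sides.
\end{proof}

\begin{proof}[Example for Remark~\ref{rem:ac}]
On $\R$, let $K(x,y)=e^{-(x-y)^2/2}$. Let $\pi$ and $\mu_0$ have Lebesgue densities $1$ and $2y$ on $[0,1]$. Let $(\mu_t)$ be a narrowly continuous solution of \eqref{eq:mmdflow} in $\calP$. Its velocity
\[
 V_t(x)=\int(x-y)e^{-(x-y)^2/2}\,\dd(\mu_t-\pi)(y)
\]
is bounded, continuous, and uniformly Lipschitz in $x$. A narrowly continuous solution of the continuity equation with such a velocity is the image of $\mu_0$ under the flow map $X_t$ of $V$ \cite[Proposition~8.1.8]{AGS}. In one dimension $X_t$ is increasing. Now
\[
 V_0(1)=\int_0^1(1-y)e^{-(1-y)^2/2}\,(2y-1)\,\dd y<0,
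\]
because $(1-y)e^{-(1-y)^2/2}$ is strictly decreasing on $[0,1]$ and $2y-1$ is increasing and odd about $\frac12$. So $X_t(1)<1$ for small $t>0$. The interval $(X_t(1),1]$ then has positive $\pi$-measure and zero $\mu_t$-measure.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decay}]
The density of $\mu_t$ is $m_t=e^{-t}m_0+(1-e^{-t})p$. Since $h(p,\cdot)$ is convex and $h(p,p)=0$, we have $h(p,m_t)\le e^{-t}h(p,m_0)$. Integrate against $\gamma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Choose distinct points $a_0,a_1$ that are not atoms of $\pi$. For $0<\varepsilon<1$ put $\nu_i=(1-\varepsilon)\pi+\varepsilon\delta_{a_i}$. Then
\[
 F(\nu_i)=-\log(1-\varepsilon),\qquad I(\nu_i)=\frac{\varepsilon}{1-\varepsilon},\qquad
 4\alpha:=\FR(\nu_0,\nu_1)=2\arccos(1-\varepsilon).
\]
The densities of $\nu_0$ and $\nu_1$ agree $\pi$-a.e., so the first inequality in \eqref{eq:mid} is an equality. Thus $\lambda$-convexity forces $2\log\cos\alpha\le-2\lambda\alpha^2$, and letting $\varepsilon\to0$ gives $\lambda\le\frac12$. In the same limit, $I(\nu_0)/F(\nu_0)\to1$. Finally, the flow started at $\nu_0$ has energy $-\log(1-\varepsilon e^{-t})\ge\varepsilon e^{-t}$.
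\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lyap}]
A constant kernel is not ISPD, so $\omega>0$. Take $\gamma=\mu_0+\pi$. For $t>0$ we have $m_t>0$ a.e., $r_t:=p/m_t\le(1-e^{-t})^{-1}$, and in particular $F(\mu_t)<\infty$. Moreover,
\[
 \partial_t h(p,m_t)=(1-r_t)(p-m_t)=-(1-r_t)^2m_t .
\]
For $t\ge t_0>0$ this is bounded in absolute value by the integrable function $(1-e^{-t_0})^{-1}|p-m_0|$, so we may differentiate \eqref{eq:F} under the integral. Together with $\mu_t-\pi=e^{-t}(\mu_0-\pi)$, this gives
\begin{equation}\label{eq:diss}
 \frac{\dd}{\dd t}F(\mu_t)=-I(\mu_t),\qquad
 \frac{\dd}{\dd t}\mmd^2(\mu_t,\pi)=-2\,\mmd^2(\mu_t,\pi).
\end{equation}
If $F(\mu_0)<\infty$, then \eqref{eq:diss} also holds at $t=0$. Indeed, $m_0>0$ a.e., and by convexity the quotients $(h(p,m_t)-h(p,m_0))/(1-e^{-t})$ are nonpositive and decrease to $-(1-r_0)^2m_0$ as $t\downarrow0$. Monotone convergence applies.

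Since $\mu_t-\pi$ has total mass zero, subtracting $\frac12(\sup K+\inf K)$ from $K$ does not change the double integral defining $\mmd^2$. The shifted kernel is bounded in absolute value by $\omega/2$. By Cauchy--Schwarz,
\[
 \mmd^2(\mu_t,\pi)\le\frac\omega2\Bigl(\int|1-r_t|\,\dd\mu_t\Bigr)^2\le\frac\omega2\,I(\mu_t).
\]
With \eqref{eq:diss}, this is the asserted inequality. Finally, $I(\mu_t)=0$ exactly when $\mu_t=\pi$, and by the ISPD condition the same is true of $\mmd^2(\mu_t,\pi)$.
\end{proof}

\end{document}
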